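# A Sharp Geometric Threshold for Dual Averaging with Edge Sampling on Strong Expanders

Claude

*Autonomous unpublished manuscript*

## Abstract

The edge sampling rule of Zhang, Li and Zhao replaces a combination matrix by a sparse unbiased estimate whose diagonal can be negative. We determine what these negative weights cost distributed dual averaging on high-dimensional $\ell_p$ balls. We consider $n$-node networks whose nontrivial eigenvalues converge to one value in $[0,1)$, such as complete graphs and near-optimal expanders of growing degree. Every fixed, mean-square stable sampling parameter has an explicit critical exponent $p^*>2$. For $2\le p<p^*$, a fixed accuracy is reached in $O(\log n)$ rounds. For $p>p^*$, a small fixed accuracy takes $n^{1/p^*-1/p+o(1)}$ rounds, even with the best proximal function and step sizes. On sparse expanders, sampling can therefore increase total communication polynomially. When the nontrivial eigenvalues tend to zero, no independent unbiased sampler with nonnegative edge weights, the same expected degree and a stable variance bound raises the threshold by more than a constant factor. We also show that the published high-probability guarantee fails on unbounded domains.

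## 1 Introduction

In decentralized optimization, the nodes of a network minimize the average of their private functions by exchanging messages with their neighbors. Distributed Dual Averaging (DDA) [Duchi *et al.*, 2012] is a standard method for this task. It works in any norm, because its combination step takes convex combinations, and these cannot increase a norm.

On dense networks the combination step is expensive. Zhang, Li and Zhao [2019] keep each edge independently with a small probability and rescale the surviving weights to remove the bias. Their algorithm, DDA-ES, uses $O(1)$ edges per node and round. A node that draws too many edges receives a negative self-weight. They handle this by restricting the sampling parameter, and state a rate that depends on the sampled matrix only through its second moment. This suggests that the signs cost nothing.

In this paper, we find how far that conclusion extends.

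1. On networks with asymptotically flat spectrum (Assumption 3), DDA-ES has a sharp threshold $p^*$ in high-dimensional $\ell_p$ geometry. Above it we prove polynomial lower and upper bounds with the same exponent (Theorem 2).
2. For non-lazy networks of this kind, the threshold is optimal up to a constant among the independent unbiased samplers of Section 2.2 (Theorem 3).
3. For strongly convex proximal functions and a moderate sampling parameter, the signs are harmless in expectation, in every norm and on every network (Theorem 1). This holds although the dual variables can be polynomially far from consensus.
4. The confidence level stated in Theorem 2 of [Zhang *et al.*, 2019] fails on the real line (Proposition 4).

| | Edges per round | Rounds, $2\le p<p^*$ | Rounds, $p>p^*$ |
|---|---|---|---|
| DDA | all | $O(\log n)$ | $O(\log n)$ |
| Matching gossip with constant mean-square gap | $\le n/2$ | $O(\log n)$ | $O(\log n)$ |
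| DDA-ES (this paper) | $\Theta(n)$ | $O(\log n)$ | $n^{1/p^*-1/p+o(1)}$ |

Table 1: Rounds needed for a small fixed expected error on high-dimensional $\ell_p$ balls, under Assumption 3.

**Related Works:** The analyses of randomized communication in [Boyd *et al.*, 2006; Duchi *et al.*, 2012; Colin *et al.*, 2026] use nonnegative matrices. The lower bounds of [Scaman *et al.*, 2018; Kovalev *et al.*, 2024] cover broad classes of algorithms and rest on slow information flow. Ours concern dual averaging with sampled edges, on networks where information spreads quickly.

Uniformly convex proximal functions and their link to martingale inequalities are classical [Pisier, 1975; Nemirovski and Yudin, 1983; Srebro *et al.*, 2011]. The difference between $\ell_1$ and $\ell_2$ convergence of nonnegative random averaging is studied in [Chatterjee *et al.*, 2022; Yao and Zhang, 2026]. The closest precedent for our mechanism is [Cook and Derrida, 1990], which relates Lyapunov exponents of sparse random matrices to branching cascades. Our critical value is the characteristic exponent of such a cascade [Durrett and Liggett, 1983]. Here it governs the transient growth of a product that eventually contracts. Heavy tails in random linear recursions go back to [Kesten, 1973].

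**Notations:** We write $J=\mathbf 1\mathbf 1^\top/n$, and $\mathbf u_e=\mathbf e_i-\mathbf e_j$ for an edge $e=\{i,j\}$. The exponent $p$ lies in $[2,\infty)$, and $q=p/(p-1)$. Limits are taken as $n\to\infty$. Constants $c,C$ may depend on fixed parameters, but not on $n$, the dimension or time.

## 2 Dual Averaging with Sampled Edges

### 2.1 Distributed Dual Averaging in a General Norm

The goal is to minimize $f=\frac1n\sum_i f_i$ over a closed convex set $\Omega\subseteq\mathbb R^d$ containing $\mathbf 0$. Let $\mathbf w^*$ be a minimizer. The combination matrix $A=(a_{i,j})$ is symmetric, nonnegative, doubly stochastic and irreducible. Starting from $\mathbf z_i^1=\mathbf 0$, node $i$ performs

$$\text{Adapt: }\ \mathbf w_i^t=\Pi_t(\mathbf z_i^t),\qquad \text{Combine: }\ \mathbf z_i^{t+1}=\sum_j B(t)_{i,j}\,\mathbf z_j^t+\mathbf g_i^t, \tag{1}$$

where $\mathbf g_i^t\in\partial f_i(\mathbf w_i^t)$. It outputs $\hat{\mathbf w}_i^T=\frac1T\sum_{t=1}^T\mathbf w_i^t$. Standard DDA takes $B(t)=A$ and

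$$\Pi_t(\mathbf z)=\arg\min_{\mathbf w\in\Omega}\{\langle\mathbf z,\mathbf w\rangle+\psi(\mathbf w)/\eta_t\}. \tag{2}$$

**Assumption 1.** *Each $f_i$ is convex and $L$-Lipschitz for a norm $\|\cdot\|$, and $\|\mathbf g_i^t\|_*\le L$.*

**Assumption 2** (for upper bounds only). *The function $\psi$ is continuous and convex, with $\psi\ge0=\psi(\mathbf 0)$ and $\psi(\mathbf w^*)\le R^p$. For all $\mathbf w,\mathbf w'\in\Omega$ and every subgradient $\mathbf v$ of $\psi|_\Omega$ at $\mathbf w$,*

$$\psi(\mathbf w')\ge\psi(\mathbf w)+\langle\mathbf v,\mathbf w'-\mathbf w\rangle+\tfrac1p\|\mathbf w'-\mathbf w\|^p .$$

The case $p=2$ is strong convexity. On the unit $\ell_p$ ball, $\psi=2^{p-2}\|\mathbf w\|_p^p/p$ satisfies Assumption 2 with $R=2$ in every dimension.

### 2.2 Independent Edge Samplers

A *$(k,z)$-sampler* draws the matrices $B(t)$ as independent copies of $B=I-\sum_e b_e\mathbf u_e\mathbf u_e^\top$. The edge weights $b_e\ge0$ are independent and satisfy

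$$\mathbb E b_e=a_e,\qquad \operatorname{Var}b_e\le z a_e,\qquad \sum_{e\ni i}\mathbb P(b_e>0)\le k\quad\text{for all } i .$$

The *ES rule* of [Zhang *et al.*, 2019] sets $b_e=a_e+z$ with probability $a_e/(a_e+z)$, and $b_e=0$ otherwise. It is a $(1/z,z)$-sampler.

Every $(k,z)$-sampler satisfies $\mathbb EB^2\preceq A^2+2z(I-A)$. Hence

$$\mathbb E\|B\mathbf x\|_2^2\le\kappa\|\mathbf x\|_2^2\quad\text{for }\mathbf x\perp\mathbf 1,\qquad \kappa=\max_\lambda\{\lambda^2+2z(1-\lambda)\}, \tag{3}$$

where $\lambda$ ranges over the nontrivial eigenvalues of $A$. This is the quantity $\kappa(z)$ in their rate.

For a node $i$ and independent copies $B_1,B_2,\dots$ of $B$, define

$$\mathbf x_s=B_s\cdots B_1(\mathbf e_i-\mathbf 1/n),\qquad \mathbf y_t=\sum_{s=0}^{t-1}\mathbf x_s .$$

We also write $\xi_e=b_e-a_e$.

### 2.3 Networks and the Critical Exponent

**Assumption 3.** *For a fixed $\beta\in(0,1]$, the matrices $A=A_n$ satisfy $\|A-(1-\beta)I-\beta J\|_{2\to2}\to0$. The parameter $z$ is fixed, and $0<z<1-\beta/2$.*

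The case $\beta=1$ includes the complete network $A=J$. Smaller values of $\beta$ describe lazy matrices. The condition on $z$ says exactly that $\lim\kappa<1$.

Let $K$ be Poisson with mean $\beta/z$, and put

$$M(r)=\mathbb E|1-zK|^r+\beta z^{r-1}.$$

This function is convex. The variable $1-zK$ has mean $1-\beta$ and is sometimes negative, so $M(1)>1$. Also $M(2)=(1-\beta)^2+2\beta z<1$. Thus $M(r)=1$ has a unique root $r^*\in(1,2)$. We set

$$p^*=\frac{r^*}{r^*-1},\qquad \theta=\max\Big\{0,\ \frac1{p^*}-\frac1p\Big\}.$$

## 3 Convergence Analysis

### 3.1 Convergence Rate

**Theorem 1.** *Let Assumptions 1 and 2 hold. Take any $A$ and any $(k,z)$-sampler with $\kappa<1$, and put*

$$\tau=\Big\lceil\frac{\log(en)}{1-\kappa}\Big\rceil,\qquad V=\max_i\sum_{s\ge0}\sum_e\mathbb E|\xi_e|^q\,\mathbb E|\langle\mathbf u_e,\mathbf x_s\rangle|^q,\qquad \Lambda=\tau(1+V)^{1/q}.$$

*With the constant step size $\eta=R^{p-1}/(L\Lambda^{1/p}T^{1/q})$, every node satisfies*

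$$\mathbb Ef(\hat{\mathbf w}_i^T)-f(\mathbf w^*)\le74\,RL\,(\Lambda/T)^{1/p}.$$

*If $p=2$ and $z\le(1+\lambda_{\min}(A))/3$, then $V\le1$.*

Proof: See Supplementary Material A.

The same proof gives $\Lambda=\tau$ for any i.i.d. symmetric nonnegative doubly stochastic matrices that contract as in (3). This yields the first two rows of Table 1.

### 3.2 The Sharp Threshold

To rule out a repair by tuning, we allow arbitrary measurable maps $\Pi_t:\mathbb R^d\to\Omega$ in (1). They may depend on $A$, the sampler and $T$. This covers every proximal function and every step-size schedule. Let $\Omega$ be the unit $\ell_p$ ball, and define

$$\mathrm{Err}_p(T)=\sup_d\ \inf_{(\Pi_t)}\ \sup_{f_1,\dots,f_n}\ \max_i\ \big[\mathbb Ef(\hat{\mathbf w}_i^T)-f(\mathbf w^*)\big],$$

where the functions satisfy Assumption 1 for $\|\cdot\|_p$ with $L=1$. Always answering $\mathbf 0$ shows that $\mathrm{Err}_p\le1$.

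**Theorem 2.** *Use the ES rule under Assumption 3, and fix $\epsilon>0$.*

*(i) For large $n$ and all $T$, $\mathrm{Err}_p(T)\le C(n^{\theta+\epsilon}/T)^{1/p}$. If $p<p^*$, then $\mathrm{Err}_p(T)\le C(\log n/T)^{1/p}$.*

*(ii) If $p>p^*$, $T\to\infty$ and $T\le n^{\theta-\epsilon}$, then $\mathrm{Err}_p(T)\to1$. Linear functions in dimension $n^{O(1)}$ suffice for this bound.*

*Consequently, the number of rounds needed for any sufficiently small fixed error is $n^{\theta+o(1)}$.*

Proof: See Supplementary Material B–D.

Above the threshold, the algorithm spends polynomially many rounds doing no better than the answer $\mathbf 0$, although $1-\kappa$ is a positive constant.

### 3.3 Optimality of the Sampling Rule

Take $\beta=1$ and $k=1/z$. By the central limit theorem, as $k\to\infty$,

$$M\Big(1+\frac{a}{\sqrt k\log k}\Big)=1+\frac{\sqrt{2/\pi}-a+o(1)}{\sqrt k}.$$

So the ES rule has $p^*\sim\sqrt{\pi k/2}\,\log k$. Other probabilities and weights improve this by at most a constant factor.

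**Theorem 3.** *Let Assumption 3 hold with $\beta=1$. Fix $k\ge1$, $\epsilon>0$ and $p>p_k:=1+10\sqrt k\log(ek)$. Every sequence of $(k,z)$-samplers has $\liminf\mathrm{Err}_p(T)>0$ whenever $T\to\infty$ and $T\le n^{1/p_k-1/p-\epsilon}$.*

Proof: See Supplementary Material D.

For these networks and samplers, the expected degree needed to avoid a polynomial slowdown is therefore $\Theta(p^2/\log^2p)$ as $p\to\infty$.

### 3.4 The Confidence Level

Our upper bounds hold in expectation. Theorem 2 of [Zhang *et al.*, 2019] states an error $O\big(RL\log(T\sqrt n)/\sqrt{(1-\kappa)T}\big)$ with probability $1-1/(T^2n)$, and does not require $\Omega$ to be bounded. It cannot hold in that generality.

**Proposition 4.** *Use the ES rule with $A=J$ and fixed $z\in(0,1/2)$. Let $\Omega=\mathbb R$, $\psi(w)=w^2/2$ and $\eta_t=c_0/\sqrt t$ for a fixed $c_0>0$. There are $1$-Lipschitz convex functions with $w^*=0$ and a horizon $T=n^{\Theta(1)}$ such that, for large $n$,*

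$$\mathbb P\big(f(\hat w_1^T)-f(w^*)\ge T\big)\ge c/\sqrt n .$$

Proof: See Supplementary Material E.

## 4 Examples

### 4.1 Mixing of the Sampled Chain

Zhang *et al.* measure mixing by the $\ell_2$ distance to the uniform vector, which decays geometrically. The $\ell_1$ distance, which never exceeds $2$ for a Markov chain, behaves differently.

**Corollary 5.** *For the ES rule under Assumption 3, $\sup_s\|\mathbf x_s\|_1=n^{1/p^*+o(1)}$ in probability. For each $\epsilon>0$ and $t\ge C_\epsilon\log n$, also $\|\mathbf y_t\|_1\ge n^{1/p^*-\epsilon}$ with probability $1-o(1)$.*

Proof: See Supplementary Material D.

The usual analysis of DDA bounds the distance from $\mathbf z_i^{t+1}$ to the network average in the dual norm. With dual norm $\ell_1$ and gradients $\mathbf g_j=\mathbf e_j$, this distance has the law of $\|\mathbf y_t\|_1$. That analysis therefore loses a polynomial factor even when $p=2$, whereas Theorem 1 does not.

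### 4.2 Communication Cost

Both examples below satisfy the condition $z\le\min_{a_{i,j}\ne0}[A^2]_{i,j}/(2a_{i,j})$ of [Zhang *et al.*, 2019].

**Complete networks.** Sampling saves a factor $n^{1-\theta+o(1)}$ in communication. Their optimal sampling rate $4/(n+2)$ corresponds to $z\to1/4$, where numerically $p^*\approx4.4$.

Moreover, $p^*\to2$ as $z\uparrow1/2$. To see this, take $z=1/2$ and $X=1-K/2$. Then $M(2)=1$ and

$$M'(2)\le\tfrac12\mathbb E(X^4-X^2)-\tfrac12\log2=\tfrac3{16}-\tfrac12\log2<0 .$$

So $M>1$ on $[1,2)$, and continuity in $z$ gives the claim. Every $p>2$ is thus affected for some admissible $z$, and $\theta$ can be arbitrarily close to $1/2$.

**Sparse expanders.** Let $W$ be the normalized adjacency matrix of a non-bipartite Ramanujan graph whose degree is $n^{o(1)}$ and tends to infinity. Take $A=(I+W)/2$ and $z=1/4$. Unsampled DDA reaches a small fixed error with $n^{1+o(1)}$ messages. For $p>p^*$, DDA-ES needs $n^{1+\theta+o(1)}$.

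## 5 Conclusion

On flat-spectrum networks, dual averaging with edge sampling keeps a logarithmic dependence on the network size below an explicit exponent $p^*$. Above that exponent it pays a polynomial price, which no proximal function or step-size schedule removes. Nonnegative gossip does not pay this price. The exact exponent for networks with a general spectrum remains open.

## References

[Biggins, 1977] J. D. Biggins. Martingale convergence in the branching random walk. *J. Appl. Probab.*, 14, 1977.

[Boyd *et al.*, 2006] S. Boyd, A. Ghosh, B. Prabhakar, and D. Shah. Randomized gossip algorithms. *IEEE Trans. Inf. Theory*, 52, 2006.

[Bretagnolle *et al.*, 1966] J. Bretagnolle, D. Dacunha-Castelle, and J.-L. Krivine. Lois stables et espaces $L^p$. *Ann. Inst. H. Poincaré B*, 2, 1966.

[Chatterjee *et al.*, 2022] S. Chatterjee, P. Diaconis, A. Sly, and L. Zhang. A phase transition for repeated averages. *Ann. Probab.*, 50, 2022.

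[Colin *et al.*, 2026] I. Colin, A. Bellet, S. Clémençon, and J. Salmon. On gossip algorithms for machine learning with pairwise objectives. arXiv:2603.24128, 2026.

[Cook and Derrida, 1990] J. Cook and B. Derrida. Lyapunov exponents of large, sparse random matrices and the problem of directed polymers with complex random weights. *J. Stat. Phys.*, 61, 1990.

[Duchi *et al.*, 2012] J. Duchi, A. Agarwal, and M. Wainwright. Dual averaging for distributed optimization: convergence analysis and network scaling. *IEEE Trans. Autom. Control*, 57, 2012.

[Durrett and Liggett, 1983] R. Durrett and T. Liggett. Fixed points of the smoothing transformation. *Z. Wahrsch. Verw. Gebiete*, 64, 1983.

[Kesten, 1973] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Math.*, 131, 1973.

[Kovalev *et al.*, 2024] D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov. Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks. arXiv:2405.18031, 2024.

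[Nemirovski and Yudin, 1983] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Pisier, 1975] G. Pisier. Martingales with values in uniformly convex spaces. *Israel J. Math.*, 20, 1975.

[Scaman *et al.*, 2018] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié. Optimal algorithms for non-smooth distributed optimization in networks. In *NeurIPS*, 2018.

[Srebro *et al.*, 2011] N. Srebro, K. Sridharan, and A. Tewari. On the universality of online mirror descent. In *NeurIPS*, 2011.

[von Bahr and Esseen, 1965] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 36, 1965.

[Yao and Zhang, 2026] D. Yao and L. Zhang. Repeated averaging on random $d$-regular graphs. arXiv:2609.25729, 2026.

[Zhang *et al.*, 2019] C. Zhang, Q. Li, and P. Zhao. Decentralized optimization with edge sampling. In *IJCAI*, 2019.

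## Supplementary Material

### A Proof of Theorem 1

**The conjugate function.** Let $h(\mathbf v)=\max_{\mathbf w\in\Omega}\{\langle\mathbf v,\mathbf w\rangle-\psi(\mathbf w)\}$, so that $\mathbf w_i^t=\nabla h(-\eta\mathbf z_i^t)$. Put

$$D_{\mathbf a}(\mathbf v)=h(\mathbf a+\mathbf v)-h(\mathbf a)-\langle\mathbf v,\nabla h(\mathbf a)\rangle,$$

which is convex in $\mathbf v$. With $\mathbf w=\nabla h(\mathbf a)$ and $\mathbf w'=\nabla h(\mathbf a+\mathbf v)$, it equals $\langle\mathbf a+\mathbf v,\mathbf w'-\mathbf w\rangle-\psi(\mathbf w')+\psi(\mathbf w)$. Apply Assumption 2 once at $\mathbf w'$, and once at $\mathbf w$ together with Young's inequality. This gives

$$\tfrac1p\|\nabla h(\mathbf a+\mathbf v)-\nabla h(\mathbf a)\|^p\le D_{\mathbf a}(\mathbf v)\le\tfrac1q\|\mathbf v\|_*^q. \tag{4}$$

Let $\mathbf n$ be a sum of martingale differences $\boldsymbol\Delta_j$, and let $\mathbf a$ be known at the start. Using the upper bound in (4) at each step, we get

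$$\mathbb ED_{\mathbf a}(\mathbf n)\le\tfrac1q\sum_j\mathbb E\|\boldsymbol\Delta_j\|_*^q. \tag{5}$$

**Consensus of the primal iterates.** Expanding $B_s=A-\sum_e\xi_e^s\mathbf u_e\mathbf u_e^\top$ gives

$$\mathbf x_m=A^m\mathbf x_0-\sum_{s=1}^m\sum_e\xi_e^s\langle\mathbf u_e,\mathbf x_{s-1}\rangle A^{m-s}\mathbf u_e. \tag{6}$$

Fix $i$ and $t$, and read time backwards by setting $B_s=B(t-s)$. Extend the matrices independently to nonpositive times, with zero gradients there. Bars denote averages over nodes. Let $G_m(\mathbf x)=\sum_jx(j)\,\mathbf g_j^{t-1-m}$, so that $\|G_m(\mathbf x)\|_*\le L\|\mathbf x\|_1$. Unrolling (1),

$$\mathbf z_i^t-\bar{\mathbf z}^{t-\tau}=\boldsymbol\rho+\sum_{m=0}^{\tau-1}\mathbf n_m,$$

where

$$\mathbf n_m=G_m(\mathbf x_m-A^m\mathbf x_0),\qquad \boldsymbol\rho=\sum_{m<\tau}G_m(A^m\mathbf e_i)+\sum_{m\ge\tau}G_m(\mathbf x_m).$$

By (3), $(\mathbb E\|\boldsymbol\rho\|_*^2)^{1/2}\le L\tau+L\sqrt n\,\kappa^{\tau/2}/(1-\sqrt\kappa)\le3L\tau$.

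Put $\mathbf a=-\eta\bar{\mathbf z}^{t-\tau}$. For each $m<\tau$ separately, condition on all matrices before time $t-m$. This fixes $\mathbf a$ and $G_m$. Now reveal $B_1,\dots,B_m$ one edge at a time. By (6), $\mathbf n_m$ is a sum of martingale differences of norm at most $2L|\xi_e^s\langle\mathbf u_e,\mathbf x_{s-1}\rangle|$.

The filtration depends on $m$, but convexity separates the terms. By (4) and (5),

$$\mathbb ED_{\mathbf a}\Big(-\eta\boldsymbol\rho-\eta\sum_m\mathbf n_m\Big)\le\frac12\mathbb ED_{\mathbf a}(-2\eta\boldsymbol\rho)+\frac1{2\tau}\sum_m\mathbb ED_{\mathbf a}(-2\tau\eta\,\mathbf n_m)\le\frac1q(6\eta L\Lambda)^q .$$

Since $q/p=q-1\le1$ and $(p/q)^{1/p}\le2$, inequality (4) gives $\mathbb E\|\mathbf w_i^t-\nabla h(\mathbf a)\|\le12(\eta L\Lambda)^{q-1}$. The point $\tilde{\mathbf w}^t=\nabla h(-\eta\bar{\mathbf z}^t)$ obeys the same bound, because $\|\bar{\mathbf z}^t-\bar{\mathbf z}^{t-\tau}\|_*\le\tau L$. Hence

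$$\mathbb E\|\mathbf w_i^t-\tilde{\mathbf w}^t\|\le24(\eta L\Lambda)^{q-1}.$$

**The rate.** The remaining step follows [Duchi *et al.*, 2012]. Summing the upper bound in (4) along the sequence $-\eta\bar{\mathbf z}^t$ gives

$$\sum_{t=1}^T\langle\bar{\mathbf g}^t,\tilde{\mathbf w}^t-\mathbf w^*\rangle\le R^p/\eta+T\eta^{q-1}L^q .$$

By Assumption 1,

$$f(\mathbf w_i^t)-f(\mathbf w^*)\le\langle\bar{\mathbf g}^t,\tilde{\mathbf w}^t-\mathbf w^*\rangle+L\|\mathbf w_i^t-\tilde{\mathbf w}^t\|+\frac{2L}n\sum_j\|\mathbf w_j^t-\tilde{\mathbf w}^t\| .$$

So the expected error is at most $R^p/(\eta T)+73L(\eta L\Lambda)^{q-1}=74RL(\Lambda/T)^{1/p}$.

For $p=2$, use $I-\mathbb EB^2\succeq(1+\lambda_{\min}(A)-2z)(I-A)$. Telescoping $\mathbb E\|\mathbf x_s\|_2^2$ gives $V\le z/(1+\lambda_{\min}(A)-2z)\le1$.

For nonnegative matrices, each recent term $G_m(\mathbf x_m+\mathbf 1/n)$ has norm at most $L$. These terms can all be placed in $\boldsymbol\rho$, which gives $\Lambda=\tau$. ∎

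### B Decay above the Critical Root

Assumption 3 is in force in Sections B–D. All estimates are uniform in the starting node. We begin with four facts, valid for $1<r\le2$.

First, a real martingale with a deterministic start satisfies the inequality of [von Bahr and Esseen, 1965]:

$$\mathbb E|N_m|^r\le|N_0|^r+2\sum_j\mathbb E|N_j-N_{j-1}|^r. \tag{7}$$

It follows from $|a+b|^r\le|a|^r+r|a|^{r-1}\operatorname{sgn}(a)\,b+2|b|^r$.

Second, the matrix $A-(1-\beta)I-\beta J$ has $\ell_1$ operator norm at most $2$. By Riesz–Thorin interpolation, its $\ell_r$ operator norm tends to zero. Let $A^\circ$ be the off-diagonal part of $A$. Its entries tend to $0$ and its row sums tend to $\beta$. For large $n$,

$$\|A\mathbf x\|_r\le(1-\beta/2)\|\mathbf x\|_r\quad(\mathbf x\perp\mathbf 1),\qquad \|A^\circ\mathbf x\|_r\le n^{1/r-1}\|\mathbf x\|_1+o(1)\|\mathbf x\|_r\quad(\text{all }\mathbf x). \tag{8}$$

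Third, $\mathbb E|\xi_e|^r\le(\mathbb E|\xi_e|)^{2-r}(\mathbb E\xi_e^2)^{r-1}\le2a_e$. Therefore

$$\sum_e\mathbb E|\xi_e|^r\,|\langle\mathbf u_e,\mathbf x\rangle|^r\le4\|\mathbf x\|_r^r. \tag{9}$$

Fourth, let $\Sigma_i=\sum_{e\ni i}b_e$. Then $\mathbb E\Sigma_i^2\le1+z$ and $\|B\mathbf e_i\|_1\le1+2\Sigma_i$. By Minkowski's inequality and induction,

$$\mathbb E\|\mathbf x_s\|_1^2\le4\cdot16^s. \tag{10}$$

Now consider a cascade that starts with one particle of weight $1$. In each generation, a particle of weight $w$ draws its own copy of $K$. It is replaced by one particle of weight $(1-zK)w$ and $K$ particles of weight $zw$. Let $Z_s(r)$ be the sum of $|w|^r$ over generation $s$, so that $\mathbb EZ_s(r)=M(r)^s$.

**Lemma 6.** *For the ES rule, fixed $s$ and $1<r<2$, the variable $\|\mathbf x_s\|_r^r$ converges in law to $Z_s(r)$, and its mean converges to $M(r)^s$. As $s\to\infty$, $Z_s(r^*)$ has an almost surely positive limit.*

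*Proof.* The set $U$ of nodes reached from $i$ in $s$ rounds has expected size at most $(1+1/z)^s$. The sampling probabilities tend to zero uniformly, and their row sums tend to $\beta/z$. So, with probability $1-o(1)$, the next round contains no edge inside $U$ and joins no outside node to two nodes of $U$. The degrees of the nodes of $U$ converge to independent copies of $K$, and the sampled weights converge to $z$. Induction on $s$, together with $\|\mathbf 1/n\|_r\to0$, proves convergence in law. The means converge by (10) and uniform integrability.

The last claim is a case of the theorem of [Biggins, 1977]; we include the short argument. The process $Z_s(r^*)$ is a nonnegative martingale. By (7), its $s$th increment has $(2/r^*)$th moment at most $CM(2)^s$. The limit therefore has mean one, and the probability $\zeta$ that it vanishes is below one.

Let $N$ be the number of nonzero children of a particle. Then $\zeta=\mathbb E\zeta^N$. We always have $N\ge1$, and $N\ge2$ with positive probability. Hence $\zeta=0$. ∎

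**Lemma 7.** *For the ES rule, $r^*<r\le2$ and large $n$, we have $\mathbb E\|\mathbf x_s\|_r^r\le Ce^{-cs}$ for all $s$.*

*Proof.* The case $r=2$ is (3), so let $r<2$. Take a deterministic $\mathbf v\perp\mathbf 1$. The $i$th entry of $B_1\cdots B_m\mathbf v$ is $\langle\mathbf x_m,\mathbf v\rangle$, with $\mathbf x_m$ started at node $i$. Apply (7) to the expansion (6), and sum over $i$:

$$\mathbb E\|B_1\cdots B_m\mathbf v\|_r^r\le\|A^m\mathbf v\|_r^r+2\sum_{s=1}^m\sum_e\mathbb E|\xi_e|^r\ \mathbb E\|B_1\cdots B_{s-1}\mathbf u_e\|_r^r\ |\langle\mathbf u_e,A^{m-s}\mathbf v\rangle|^r .$$

By Lemma 6, the middle expectation is at most $4M(r)^{s-1}+o(1)$. Let $\gamma=\max\{M(r),1-\beta/2\}<1$. By (8) and (9), the right side is at most

$$\big((1+32m)\gamma^{m-1}+o(1)\big)\|\mathbf v\|_r^r .$$

Fix $m$ so that this factor is eventually below $1/2$. Then $\mathbb E\|\mathbf x_{s+m}\|_r^r\le\frac12\mathbb E\|\mathbf x_s\|_r^r$ for all $s$, and (10) bounds the first $m$ terms. ∎

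### C Growth below the Critical Root

Fix $r\in(1,2)$ and a sequence of $(k,z)$-samplers such that

$$\liminf_n\ \min_j\ \mathbb E\|B\mathbf e_j\|_r^r>1. \tag{11}$$

By Lemma 6, the ES rule satisfies (11) for every $r<r^*$. We show that the $\ell_r$ norm of $\mathbf x_s$ grows until the vector has spread over the network.

**Lemma 8.** *There are $\delta>0$ and $\mu>1$ with the following property. Call $\mathbf x$ localized if $\|\mathbf x\|_1\le\delta n^{1-1/r}\|\mathbf x\|_r$. For large $n$, every localized $\mathbf x$ satisfies*

$$\mathbb E\|B\mathbf x\|_r^r\ge\mu^r\|\mathbf x\|_r^r,\qquad \mathbb E\big(\mu\|\mathbf x\|_r-\|B\mathbf x\|_r\big)_+\le6\|\mathbf x\|_2 .$$

*Proof.* All real numbers $v_j$ satisfy

$$\Big|\sum_jv_j\Big|^r\ge\sum_j|v_j|^{r-1}\Big(|v_j|-r\sum_{l\ne j}|v_l|\Big).$$

Indeed, at most one term on the right is positive, and convexity bounds that term by the left side. Apply this to each entry of $B\mathbf x$:

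$$\mathbb E\|B\mathbf x\|_r^r\ge\sum_j|x_j|^r\,\mathbb E\|B\mathbf e_j\|_r^r-r\sum_i\sum_{j\ne l}\mathbb E\big[|B_{i,j}|^{r-1}|B_{i,l}|\big]\,|x_j|^{r-1}|x_l| .$$

Let $Q$ have zero diagonal and off-diagonal entries $\mathbb Eb_{i,j}^{r-1}$. The mixed expectation has the following bounds.

- If $j,l\ne i$, it equals $Q_{i,j}a_{i,l}$.
- If $j=i$, it is at most $\mathbb E[(2+\Sigma_i)b_{i,l}]\le4a_{i,l}$.
- If $l=i$, it is at most $\mathbb E[b_{i,j}^{r-1}(1+\Sigma_i)]\le2Q_{i,j}+3a_{i,j}$.

By Hölder's inequality, the triple sum is at most

$$\|\mathbf x\|_r^{r-1}\,\big\|(QA^\circ+7A^\circ+2Q)|\mathbf x|\big\|_r .$$

For $0<\epsilon\le1$ we have $b^{r-1}\le\epsilon^{r-1}1_{\{b>0\}}+\epsilon^{r-2}b$. The symmetric matrix of sampling probabilities has row sums at most $k$. Hence

$$\|Q\mathbf v\|_r\le k\epsilon^{r-1}\|\mathbf v\|_r+\epsilon^{r-2}\|A^\circ\mathbf v\|_r\qquad\text{for }\mathbf v\ge\mathbf 0 .$$

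In particular $\|Q\|_{r\to r}\le k+1$.

Take $\delta=\epsilon/2$. For a localized $\mathbf x$ and large $n$, (8) gives $\|A^\circ|\mathbf x|\|_r\le\epsilon\|\mathbf x\|_r$. The triple sum is then at most $(3k+10)\epsilon^{r-1}\|\mathbf x\|_r^r$. By (11), a small fixed $\epsilon$ proves the first claim.

The variable $\|B\mathbf x\|_r$ is Lipschitz in $b_e$ with constant $2|\langle\mathbf u_e,\mathbf x\rangle|$. The Efron–Stein inequality therefore gives

$$\operatorname{Var}\|B\mathbf x\|_r\le4z\,\mathbf x^\top(I-A)\mathbf x\le9\|\mathbf x\|_2^2 .$$

Its $L^2$ norm is at least $\mu\|\mathbf x\|_r$ by the first claim, so its mean is at least $\mu\|\mathbf x\|_r-3\|\mathbf x\|_2$. Its mean absolute deviation is at most $3\|\mathbf x\|_2$. The second claim follows. ∎

**Lemma 9.** *There are $c,c'>0$ and $t_0$ such that, for large $n$, with probability at least $c'$,*

$$\max_{s<t}\|\mathbf x_s\|_\alpha\ge c\min\{\mu^t,\ n^{1/\alpha-1/r}\}\qquad\text{for all }t\ge t_0\text{ and }\alpha\in[1,r].$$

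*For the ES rule with $r<r^*$, any $c'<1$ is possible, with $c$ and $t_0$ depending on $c'$.*

*Proof.* Fix $m$ and condition on $\mathbf x_m$. Put $X=\|\mathbf x_m\|_r$ and $Y=\|\mathbf x_m\|_2$. Let $\nu$ be the first time $s\ge m$ at which $\mathbf x_s$ is not localized. By Lemma 8 and (3),

$$\mathbb E\sum_{m\le s<\nu}\big(\mu\|\mathbf x_s\|_r-\|\mathbf x_{s+1}\|_r\big)_+\le\frac{6Y}{1-\sqrt\kappa}.$$

So this sum is at most $X/2$ with conditional probability at least $1-C_0Y/X$, where $C_0$ does not depend on $m$. On that event, $\|\mathbf x_s\|_r\ge\mu^{s-m}X/2$ for $m\le s\le\nu$. For $t>m$ there are two cases.

- If $\nu\ge t$, then $\|\mathbf x_{t-1}\|_\alpha\ge\mu^{t-1-m}X/2$.
- If $\nu<t$, then $\|\mathbf x_\nu\|_\alpha\ge n^{1/\alpha-1}\|\mathbf x_\nu\|_1\ge\delta n^{1/\alpha-1/r}X/2$.

It remains to choose $m$. For the ES rule, $X\ge\|\mathbf x_m\|_{r^*}$. Given $\epsilon>0$, Lemma 6 provides $c_1>0$ such that $\liminf_n\mathbb P(X\ge c_1)\ge1-\epsilon$ for every large $m$. Choose $m$ also so that $C_0\mathbb EY/c_1\le\epsilon$. The conclusion then holds with probability at least $1-3\epsilon$ for large $n$.

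For a general sampler, Lemma 8 implies that every $\mathbf x$ satisfies

$$\mathbb E\|B\mathbf x\|_r^r\ge\mu^r\big(\|\mathbf x\|_r^r-\delta^{-r}n^{1-r}\|\mathbf x\|_1^r\big).$$

With (10), this gives $\mathbb EX^r\ge\mu^{rm}-o(1)$. Put $F=X^r-(2C_0)^r(1+Y^r)$. Since $\mathbb EY^r\le1$, a large fixed $m$ gives $\mathbb EF\ge1$. Also $\mathbb EF_+^{2/r}\le4\cdot16^m$ by (10). Hölder's inequality now bounds $\mathbb P(F>0)$ away from zero. On that event, $X\ge2C_0$ and $C_0Y/X\le1/2$. ∎

The next lemma shows that later rounds are unlikely to cancel this growth.

**Lemma 10.** *For fixed $\alpha\in(1,2]$, large $n$, and all $t\ge1$ and $H>0$,*

$$\mathbb P\big(\|\mathbf y_t\|_\alpha\ge\beta^2H/32\big)\ge\mathbb P\big(\max_{s<t}\|\mathbf x_s\|_\alpha\ge H\big)-C/H^2 .$$

*Proof.* Put $\boldsymbol\Delta_0=\mathbf x_0$, $\boldsymbol\Delta_s=\mathbf x_s-A\mathbf x_{s-1}$ and $P_m=\sum_{j=0}^{m-1}A^j$. The sums $\mathbf n_s=\sum_{j\le s}P_{t-j}\boldsymbol\Delta_j$ form a martingale that ends at $\mathbf n_{t-1}=\mathbf y_t$.

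We work in the $\ell_\alpha$ norm on $\mathbf 1^\perp$. By (8), $\|P_m\|\le2/\beta$, and $P_m^{-1}=(I-A^m)^{-1}(I-A)$ has norm at most $4/\beta$. Likewise $\max_{s<t}\|\mathbf x_s\|\le(2/\beta)\max_{s<t}\|\boldsymbol\Delta_s\|$. So $\max_{s<t}\|\mathbf x_s\|\ge H$ forces $\|\mathbf n_s\|\ge\beta^2H/16$ for some $s<t$.

Stop at the first such $s$, and choose a norm-one functional $\mathbf v$ that attains the norm of $\mathbf n_s$. We have $|\langle\mathbf v,P_m\mathbf u_e\rangle|\le4/\beta$. The second moment of $\langle\mathbf v,\mathbf y_t-\mathbf n_s\rangle$, on the event that we stop, is therefore at most

$$\frac{16z}{\beta^2}\sum_{j\ge0}\mathbb E\,\mathbf x_j^\top(I-A)\mathbf x_j\le C .$$

Chebyshev's inequality finishes the proof. ∎

### D Proofs of Theorems 2 and 3 and Corollary 5

**Theorem 2(i).** By (9), $V\le4\max_i\sum_s\mathbb E\|\mathbf x_s\|_q^q$. If $p<p^*$, then $q>r^*$, and Lemma 7 gives $V=O(1)$.

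Otherwise take $r$ slightly above $r^*$. Since $\|\mathbf x\|_q\le n^{1/q-1/r}\|\mathbf x\|_r$, Lemma 7 gives $V^{1/q}\le Cn^{1/q-1/r}$. Now apply Theorem 1, using $\tau=O(\log n)$ and $1/q-1/r^*=\theta$.

**The hard instance.** Fix $\alpha\in(q,2)$ and $\delta_0\in(0,1)$. We use the classical embedding by stable variables [Bretagnolle *et al.*, 1966]. Let $\boldsymbol\sigma$ be uniform on $\{\pm1\}^d$. Independently, let $\boldsymbol\zeta_1,\dots,\boldsymbol\zeta_n\in\mathbb R^d$ have i.i.d. symmetric $\alpha$-stable entries, scaled so that $\mathbb E|\zeta|^q=\frac12(\delta_0/2)^q$. Define

$$f_j(\mathbf w)=\frac{d^{-1/q}}{1+\delta_0}\,\langle\boldsymbol\sigma+\boldsymbol\zeta_j-\bar{\boldsymbol\zeta},\ \mathbf w\rangle .$$

The average $f$ involves only $\boldsymbol\sigma$, and its minimum on the unit $\ell_p$ ball is $-1/(1+\delta_0)$.

Fix $b\in(1,\alpha/q)$. By (7) and Markov's inequality, $\mathbb P(d^{-1/q}\|\boldsymbol\zeta_j\|_q>\delta_0/2)\le Cd^{1-b}$. With $d=\lceil n^{2/(b-1)}\rceil$, all the $f_j$ are therefore $1$-Lipschitz with probability $1-o(1)$.

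Reading time backwards as in Section A, $\mathbf z_i^{t+1}$ is a fixed multiple of

$$t\boldsymbol\sigma+\sum_jy_t(j)\,\boldsymbol\zeta_j .$$

Condition on the sampled matrices. The coordinates of this vector are then independent, and coordinate $l$ is $t\sigma_l$ plus an independent copy of $\|\mathbf y_t\|_\alpha\,\zeta$.

Let $\omega(x)$ be the total variation distance between the laws of $\zeta+x$ and $\zeta-x$. Since $\zeta$ has a density, $\omega(x)\to0$ as $x\to0$. The posterior mean $m_l\in[-1,1]$ of $\sigma_l$ given $\mathbf z_i^{t+1}$ satisfies $\mathbb E|m_l|=\omega(t/\|\mathbf y_t\|_\alpha)$, where $\omega(\infty)=1$. The iterate $\mathbf w_i^{t+1}$ is a function of $\mathbf z_i^{t+1}$ with values in the unit ball. Hölder's and Jensen's inequalities give

$$\big|\mathbb E\langle d^{-1/q}\boldsymbol\sigma,\mathbf w_i^{t+1}\rangle\big|\le\mathbb E\Big(\frac1d\sum_l|m_l|^q\Big)^{1/q}\le\omega(t/\|\mathbf y_t\|_\alpha)^{1/q}.$$

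The first iterate is independent of $\boldsymbol\sigma$. The error never exceeds $2$, so discarding the instances that are not $1$-Lipschitz costs $o(1)$. We conclude that

$$(1+\delta_0)\,\mathrm{Err}_p(T)\ge\frac1T+\frac1T\sum_{t=1}^{T-1}\mathbb E\Big[1-\omega(t/\|\mathbf y_t\|_\alpha)^{1/q}\Big]-o(1). \tag{12}$$

Suppose now that (11) holds for some $r>q$, that $T\to\infty$, and that $T\le n^{1/q-1/r-\epsilon}$. Choose $\alpha\in(q,r)$ so close to $q$ that $T=o(n^{1/\alpha-1/r})$. By Lemmas 9 and 10, uniformly over $\sqrt T\le t<T$, we have $t/\|\mathbf y_t\|_\alpha=o(1)$ with probability at least $c'-o(1)$. So (12) gives

$$\liminf\mathrm{Err}_p(T)\ge c'/(1+\delta_0). \tag{13}$$

**Theorem 2(ii).** Take $r<r^*$ close enough to $r^*$ that (13) applies with $\epsilon/2$. Then let $c'\uparrow1$ and $\delta_0\downarrow0$.

For the final claim of the theorem, the upper bound is (i), and only $\theta>0$ needs a lower bound. By (ii) there is $T_0$ such that $\mathrm{Err}_p(T)\ge1/2$ for $T_0\le T\le n^{\theta/2}$ and large $n$. For each $\epsilon>0$, (ii) extends this range to $T\le n^{\theta-\epsilon}$. For $T<T_0$, (12) gives $\mathrm{Err}_p(T)\ge1/(2T_0)$ for large $n$. ∎

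**Theorem 3.** Take $r=1+1/(10\sqrt k\log(ek))$, so that $1/q-1/r=1/p_k-1/p$. By (13), it suffices to verify (11).

Fix a node $i$. Let $\mathbf b$ be its vector of sampled edge weights, and let $N$ be its sampled degree. Since $\mathbb E\Sigma_i\to1$ and $\mathbb EN\le k$, Hölder's inequality gives

$$\mathbb E\|\mathbf b\|_r^r\ge k^{1-r}-o(1).$$

By Cauchy–Schwarz and $\mathbb E\Sigma_i^2\le3/2$, with the convention $0/0=0$,

$$\mathbb E\|\mathbf b\|_2\ge\mathbb E\frac{\Sigma_i}{\sqrt N}\ge\frac{(\mathbb E\Sigma_i)^2}{\mathbb E[\Sigma_i\sqrt N]}\ge\frac{1-o(1)}{\sqrt{3k/2}} .$$

Symmetrization and Khintchine's inequality give $\mathbb E|\Sigma_i-\mathbb E\Sigma_i|\ge\mathbb E\|\mathbf b-\mathbb E\mathbf b\|_2/(2\sqrt3)$. Also $\|\mathbb E\mathbf b\|_2\to0$. Hence $\mathbb E|B_{i,i}|\ge1/(5\sqrt k)$ for large $n$. The limit inferior in (11) is thus at least

$$k^{1-r}+(5\sqrt k)^{-r}\ge1-\frac1{10\sqrt k}+\frac{0.8}{5\sqrt k}>1 .$$

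Here we used $(r-1)\log k\le1/(10\sqrt k)$ and $(r-1)\log(5\sqrt k)\le0.2$. ∎

**Corollary 5.** For the upper bound, combine Lemma 7 with $\|\mathbf x\|_1\le n^{1-1/r}\|\mathbf x\|_r$, and let $r\downarrow r^*$. For the lower bound, use Lemma 9 with $\alpha=1$, and let $r\uparrow r^*$. The claim about $\mathbf y_t$ follows from Lemmas 9 and 10 with $\alpha$ close to $1$, because $\|\mathbf y_t\|_1\ge\|\mathbf y_t\|_\alpha$. ∎

### E Proof of Proposition 4

Take $f_1(w)=w$ and $f_j(w)=|w|$ for $j\ge2$, with subgradient $0$ at the origin. For $n\ge4$ we have $f(w)\ge|w|/2$ and $f(0)=0$. Let $\mathbf v^t\in\mathbb R^n$ list the dual variables, so that $\mathbf v^2=\mathbf e_1$ and $w_1^t=-\eta_tv_1^t$. Put $U_t=|\operatorname{supp}\mathbf v^t|+\|\mathbf v^t\|_1$.

**An early burst.** Call round $t$ *good* if both of the following hold:

- node $1$ samples exactly $\lceil10/z\rceil$ neighbors, all outside $\operatorname{supp}\mathbf v^t$;
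- $U_{t+1}\le C_1U_t$.

Suppose that $|v_1^t|\ge1$ and $U_t\le n/2$. The first requirement has probability bounded below by a positive constant. Given such edges at node $1$, we have $\mathbb EU_{t+1}\le C_1U_t/2$ for a suitable constant $C_1$. So the round is good with probability at least some $c_1>0$. In a good round,

$$|v_1^{t+1}|\ge9|v_1^t|-1\ge8|v_1^t| .$$

Take $s=\lfloor c_2\log n\rfloor$, with $c_2>0$ so small that $2C_1^s\le\sqrt n$ and $c_1^s\ge n^{-1/2}$. With probability at least $n^{-1/2}$, rounds $2,\dots,s-1$ are all good. Condition on such a history. Consecutive step sizes differ by a factor of at most $\sqrt2$, so

$$H:=|v_1^s|\ge8^{s-2},\qquad \|\mathbf v^s\|_2^2\le n,\qquad \Big|\sum_{t\le s}w_1^t\Big|\ge\tfrac34\eta_sH .$$

**The remaining rounds.** For $t\ge s$ we have $v_j^{t+1}=\bar v^t+g_j^t+\Delta_j^t$, where $|\bar v^t|\le t$. Here $\Delta_j^t$ is a martingale difference with conditional variance $\frac zn\sum_l(v_j^t-v_l^t)^2$.

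Let $u_t=\mathbb E(v_1^t-\bar v^t)^2$, and let $\bar u_t$ be the average of the same quantity over all nodes. Then

$$\bar u_{t+1}\le4+2z\bar u_t,\qquad u_{t+1}\le4+z(u_t+\bar u_t).$$

Since $\bar u_s\le1$ and $u_s\le(H+1)^2$, we obtain $\sum_{t=s}^T\mathbb E(\Delta_1^t)^2\le C(H^2+T)$.

Take $T=2^s$, so that $T^2=o(H)$. Then $\sum_{s<t\le T}w_1^t$ equals $o(\eta_sH)$ plus a centered variable of variance at most $C\eta_s^2H^2$. By the one-sided Chebyshev inequality, with probability at least $c>0$ this variable cancels at most $\eta_sH/4$ of the earlier sum. In that case, for large $n$,

$$f(\hat w_1^T)\ge\frac{\eta_sH}{6T}\ge T .$$

The overall probability is at least $c/\sqrt n$. ∎
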